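# Communication-Optimal Confederated Learning: A Sequentially-Triggered Accelerated Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Confederated learning (CFL) trains a model over a network of edge servers, each collecting gradients from its own users. Wang, Fang, Li and Eldar proved that an event-triggered SAGA method for CFL converges linearly when the global loss is $\mu$-strongly convex and the local losses are smooth. Their iteration bound is at best quadratic in the condition number $\kappa$, and it does not quantify the saving in uploads. We propose an event-triggered method that, under the same assumptions, halves the error using $O(\sqrt\kappa)$ rounds, $O(M+M^{3/4}\sqrt{\Lambda/\mu})$ uploads and $O(n+n^{3/4}\sqrt{\ell/\mu})$ sample gradients simultaneously. Here $\Lambda$ is the mean smoothness of the $M$ users and $\ell$ is the mean-squared smoothness of the $n$ samples. For ill-conditioned problems we prove matching lower bounds on uploads, for zero-respecting protocols with any triggering rule, and on sample gradients, for all randomized algorithms. Both hold with individually smooth losses. The second settles the open question of whether the rate of Katyusha X is optimal under individual smoothness. We also show that triggering can save a factor of order $M^{1/5}$ over server-side user selection.

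## I. Introduction

Federated learning lets many devices train a common model while their data stay local. Its main cost is usually the uplink, since every iteration asks devices to send high-dimensional vectors to a server. One remedy is to let the server sample a few users. Another is to let each user inspect its own gradient and transmit only when it is informative, as in lazy aggregation [4] and norm-based client sampling [5].

A single server can host only so many users. Confederated learning [2] therefore connects several servers through a decentralized network. For this architecture, Wang, Fang, Li and Eldar [1] combined GT-SAGA [3] with a conditionally-triggered user selection (CTUS) rule. Their main theorem states that the resulting method, CFL-SAGA, converges linearly for a sufficiently small stepsize. Only the global loss needs to be convex. Their experiments show large savings, but the theorem does not say how many uploads are needed, or whether triggering is provably better than sampling.

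For strongly convex sums of nonconvex losses, the best known gradient complexity is that of Katyusha X [6], which was decentralized in [7]. Its factor $n^{3/4}$ is necessary under mean-squared smoothness [8], [9]. Under individual smoothness, the type of assumption made in [1], the known constructions give only $\sqrt n$. Peng, Tang and Jia [10] recently closed the analogous gaps for nonconvex and Polyak–Łojasiewicz objectives, and for well-conditioned strongly convex ones. The optimality of Katyusha X under individual smoothness is recorded as open in [11, Sec. 2.3].

In this paper we determine the upload and gradient complexities of ill-conditioned CFL problems up to absolute constants. We propose a sequentially-triggered user selection (STUS) mechanism and place it inside three nested accelerated loops. The resulting method has the round complexity of Nesterov's method and the gradient complexity of Katyusha X. Its upload complexity depends on the mean smoothness of the users, whereas uniform sampling pays for their larger mean-squared smoothness. The matching lower bounds come from a quadratic problem on an edge-colored tree.

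Section II states the problem and Section III reviews the closest results. Section IV describes the method, and Section V gives the two main theorems, which are proved in Sections VI and VII. Section VIII separates triggering from server-side selection. Section IX concludes, and the appendices prove the supporting lemmas.

## II. Problem Formulation

### A. CFL Framework

There are $N$ servers on a fixed, connected, undirected graph of diameter $D$. Server $i$ has $P_i$ users. It communicates only with these users and with its neighboring servers. The task is

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i=\sum_{j=1}^{P_i}f_{ij},\qquad f_{ij}=\sum_{t=1}^{S_{ij}}f_{ij,t}.\tag{1}$$

We index the users by $u=1,\dots,M$. For the $j$th user of server $i$, put $S_u=S_{ij}$, $F_{u,t}=f_{ij,t}/N$ and $F_u=\sum_tF_{u,t}$. Then $f=\sum_uF_u$, and there are $n=\sum_uS_u$ samples. The system is *balanced* if all $P_i=P$ and all $S_u=S$.

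In one *round*, the servers broadcast a point, some users reply, and the servers add up the replies. An *upload* is one vector sent by one user. A *sample gradient* is one evaluation of some $\nabla F_{u,t}$. With $x^*$ the minimizer and $x^0$ the initial point, an *$\epsilon$-solution* is a random point $\hat x$ with

$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2.$$

### B. Function and Server-Network Assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume that $f$ is $\mu$-strongly convex and $L$-smooth, and that for all $x,w$,

$$\sum_u\|\nabla F_u(x)-\nabla F_u(w)\|\le\Lambda\|x-w\|,\tag{2}$$

$$n\sum_{u,t}\|\nabla F_{u,t}(x)-\nabla F_{u,t}(w)\|^2\le\ell^2\|x-w\|^2.\tag{3}$$

No local loss has to be convex. In [1], each of $f,f_i,f_{ij},f_{ij,t}$ is assumed $L$-smooth. This implies (2) and (3) with $\Lambda=ML/N$ and $\ell=nL/N$, so every problem covered there is covered here. Define

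$$\kappa=\frac L\mu,\quad \kappa_{\rm up}=\min\Big\{\kappa,\max\Big\{1,\frac{\Lambda}{\mu\sqrt M}\Big\}\Big\},\quad \kappa_{\rm gr}=\min\Big\{\kappa,\max\Big\{1,\frac{\ell}{\mu\sqrt n}\Big\}\Big\}.\tag{4}$$

The servers compute a sum by passing partial sums up a breadth-first spanning tree and passing the total back down. This takes at most $2D$ steps of neighbor communication and $2(N-1)$ messages. All servers therefore hold identical iterates.

If $W$ is a mixing matrix as in [1], with second largest singular value $\sigma<1$, then $D=O(\log(2N)/\sqrt{1-\sigma})$, cf. [20]. Indeed, a scaled Chebyshev polynomial $p$ of degree $k$ has $p(1)=1$ and $|p|\le2(1+\sqrt{1-\sigma})^{-k}$ on $[-\sigma,\sigma]$. Once this bound is below $1/N$, all entries of $p(W)$ are positive, so $D\le k$.

## III. Overview of CFL-SAGA and Katyusha X

### A. CFL-SAGA

In CFL-SAGA, each user maintains a SAGA estimate of its gradient. It reports the change in this estimate when the change is large compared with the local consensus error of its server. Theorem 1 of [1] gives, for a sufficiently small stepsize $\alpha$, the contraction factor

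$$\gamma=1-\frac{\mu\alpha}4+16L^2(1+PS^2)\alpha^2,$$

where $P=\max_iP_i$ and $S=\max_uS_u$. Optimizing over $\alpha$ shows that

$$1-\gamma\le\frac1{1024(1+PS^2)\kappa^2}.$$

The guarantee is thus at best of order $PS^2\kappa^2\log(1/\epsilon)$ rounds, each with up to $M$ uploads.

### B. Accelerated Variance Reduction

Applied to the samples, Katyusha X needs $O((n+n^{3/4}\sqrt{\ell/\mu})\log(1/\epsilon))$ sample gradients [6], [8]. Applied to the user losses, it needs $O((M+M^{3/4}\sqrt{\Lambda_2/\mu})\log(1/\epsilon))$ uploads, where

$$M\sum_u\|\nabla F_u(x)-\nabla F_u(w)\|^2\le\Lambda_2^2\|x-w\|^2.$$

The smallest valid constants satisfy $\Lambda\le\Lambda_2\le\sqrt M\Lambda$. The gap is large when each displacement affects only a few users.

With $m$ samples per node, the decentralized version [7] uses $\tilde O((\sqrt m+m^{1/4}\sqrt{\kappa'})/\sqrt{1-\sigma})$ neighbor exchanges per halving of the error. Here $\kappa'\ge\kappa$ is a sample-level condition number.

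Faster rates are available with extra structure, such as convex components [12], or similar Hessians together with a proximal oracle [13], [14]. Neither is assumed in [1] or here.

## IV. Proposed Algorithm

### A. Summary of Algorithm

Algorithm 1 estimates $\nabla f(x)-\nabla f(w)$ in one round, at a noise level $\nu>0$. If $x=w$, it returns zero. Otherwise it uses

$$b=\frac{\Lambda^2}{\nu^2},\qquad\theta=\frac{\Lambda\|x-w\|}b,\qquad\pi=\min\Big\{1,\frac{\ell^2}{n\nu^2}\Big\}.\tag{5}$$

Let $J_u$ be the least integer $J\ge0$ with $2^J\ge n/(bS_u)$. Let $\mathcal C$ be the projection onto the ball $\{z:\|z\|\le\theta\}$. To draw a *probe*, user $u$ keeps each of its samples independently with probability $\pi$ and forms

$$Y=\frac1\pi\sum_{t\text{ kept}}\big(\nabla F_{u,t}(x)-\nabla F_{u,t}(w)\big).$$

We call $\mathcal C(Y)$ a *clipped probe*. All random choices use fresh, independent randomness.

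> **Algorithm 1: $\mathrm{STUS}(x,w,\nu)$**
>
> Each user $u$ performs the following steps.
>
> 1. Draw a probe $Y$ and set $U_0=\mathcal C(Y)$. Become *active* with probability $\|U_0\|/\theta$.
> 2. For $l=0,\dots,J_u-1$, as long as the user is active: let $U_l'$ be the average of $2^l$ new clipped probes, set $U_{l+1}=(U_l+U_l')/2$, and stay active with probability $\|U_l+U_l'\|/(\|U_l\|+\|U_l'\|)$.
> 3. Set $\hat\Delta_u=Y-\mathcal C(Y)$. If still active, add $\theta U_{J_u}/\|U_{J_u}\|$ to $\hat\Delta_u$. Upload $\hat\Delta_u$ only if it is nonzero.
>
> The servers return $\sum_u\hat\Delta_u$.

The main method has three levels. Put $a_k=k/2$ and $A_k=k(k+1)/4$, so that $A_k=A_{k-1}+a_k$ and $a_k^2\le A_k$. Set

$$\kappa_0=\kappa,\quad\kappa_1=\max\{\kappa_{\rm up},\kappa_{\rm gr}\},\quad\kappa_2=\min\{\kappa_{\rm up},\kappa_{\rm gr}\},\quad\eta_0=\frac1{2L},\quad T_3=\lceil4\sqrt{\kappa_2}\rceil.$$

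For $h=1,2$, set

$$\begin{aligned}
T_h&=\max\big\{144,\lceil6\sqrt{\kappa_{h-1}/\kappa_h}\rceil\big\},&
\bar A_h&=\sum_{k=1}^{T_h}A_k=\frac{T_h(T_h+1)(T_h+2)}{12},\\
\eta_h&=\frac{\eta_{h-1}\bar A_h}{3T_h},&
\nu_h^{-2}&=7776\,\eta_{h-1}^2\bar A_h.
\end{aligned}\tag{6}$$

> **Algorithm 2: CFL with Nested Acceleration (CFL-NEST)**
>
> *The loop of level $h\in\{1,2,3\}$ from a point $w$.* Set $y_0=z_0=w$. For $k=1,\dots,T_h$:
>
> 1. Set $x_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k$.
> 2. If $h=3$, obtain $g_k=\nabla f(x_k)$ from all users. Otherwise set $g_k=g+\mathrm{STUS}(x_k,w,\nu_h)$, where $g$ is the input of $\mathcal P_h$.
> 3. Compute $(y_k,G_k)=\mathcal P_{h-1}(x_k,g_k)$.
> 4. Set $z_k=z_{k-1}-\eta_{h-1}a_kG_k$.
>
> *Procedure $\mathcal P_0(w,g)$.* Return $(w-\eta_0g,\ g)$.
>
> *Procedure $\mathcal P_h(w,g)$ for $h=1,2$.* Run the loop of level $h$ from $w$, and return
> $$y=\frac1{\bar A_h}\sum_{k=1}^{T_h}A_ky_k,\qquad G=\frac1{\eta_{h-1}\bar A_h}\sum_{k=1}^{T_h}(w-z_k).$$
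>
> *Epoch $s=0,1,\dots$* Run the loop of level 3 from $x^s$, and set $x^{s+1}=y_{T_3}$.

### B. Rationale Behind the STUS Mechanism

Suppose that each user knew its exact innovation $\Delta_u=\nabla F_u(x)-\nabla F_u(w)$. It could upload with probability $\min\{1,\|\Delta_u\|/\theta\}$ and rescale its message. By (2), at most $b$ users would upload on average.

Exact innovations are expensive, and the norm of a cheap probe may be mostly noise. Triggering on a single probe can then cause about $\sqrt{Mb}$ uploads. Step 2 of STUS removes these false alarms. Averaging cancels noise, and the user drops out in proportion to the cancellation that it observes. Only surviving users pay for larger batches. The particular survival probability keeps the message exactly unbiased.

The three levels allow the two costly operations, collecting from all users and reading all samples, to run at different frequencies. Both can be much rarer than model updates.

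### C. Discussions

Norm-proportional client sampling is taken from [5]. The symmetry that makes STUS unbiased is the one behind Lahiri's ratio estimator [19]. The loop is Nesterov's method [15]. Treating an inner run as one long step follows [6], [16], [17], and nested reference points appear in [18]. The ingredients we add are the doubling test, which controls uploads and computation together, and a step inequality that is preserved under nesting with noisy gradients.

CFL-NEST is a different algorithm from CFL-SAGA, and we make no new claim about the rate of the latter. Our method needs the constants $\mu,L,\Lambda,\ell$, aggregates over a tree, and uses full uploads at level 3. These uploads are included in all bounds.

## V. Convergence Results

**Theorem 1.** *Under the assumptions of Section II-B, Algorithm 2 satisfies*

$$\mathbb E\|x^s-x^*\|^2\le2^{-s}\|x^0-x^*\|^2.$$

*For $0<\epsilon\le1/2$, it delivers an $\epsilon$-solution to every server using, simultaneously,*

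- *$O(\sqrt\kappa\log(1/\epsilon))$ rounds, each with at most $2D$ steps of neighbor communication;*
- *$O(M\sqrt{\kappa_{\rm up}}\log(1/\epsilon))$ uploads in expectation;*
- *$O(n\sqrt{\kappa_{\rm gr}}\log(1/\epsilon))$ sample gradients in expectation.*

*The hidden constants are absolute.*

Table I compares the guarantees. Since $\Lambda\le\Lambda_2$, Theorem 1 is at least as good as every other row in every column.

**Table I.** Order of the cost per halving of the error in a balanced system. Here $U=M+M^{3/4}\sqrt{\Lambda_2/\mu}$ and $C=n+n^{3/4}\sqrt{\ell/\mu}$. Katyusha X uses batch size one.

| Method | Rounds | Uploads | Sample gradients |
|---|---|---|---|
| CFL-SAGA [1], at best | $PS^2\kappa^2$ | $MPS^2\kappa^2$ | $MPS^2\kappa^2$ |
| Nesterov's method [15] | $\sqrt\kappa$ | $M\sqrt\kappa$ | $n\sqrt\kappa$ |
| Katyusha X over users | $U$ | $U$ | $SU$ |
| Katyusha X over samples | $C$ | $C$ | $C$ |
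| Theorem 1 | $\sqrt\kappa$ | $\min\{M\sqrt\kappa,\ M+M^{3/4}\sqrt{\Lambda/\mu}\}$ | $\min\{n\sqrt\kappa,\ C\}$ |

A lower bound on uploads must restrict the messages, because one real vector could encode a whole data set. We use a support restriction in the manner of [21], [22].

**Definition 1.** A protocol started at $x^0=0$ is *zero-respecting* if it obeys the following rules. The servers share a set $\mathcal K$ of coordinates, and user $u$ has a set $\mathcal K_u\supseteq\mathcal K$. All these sets start empty. User $u$ may evaluate sample gradients at points supported on $\mathcal K_u$, and the supports of the results join $\mathcal K_u$. An upload from $u$ is supported on $\mathcal K_u$, and its support joins $\mathcal K$. The output is supported on $\mathcal K$.

Local computation, broadcasts and server-to-server messages are free in this model. The rule that decides who uploads is arbitrary. CFL-SAGA and CFL-NEST are both zero-respecting.

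**Theorem 2.** *Let $x^0=0$ and $0<\epsilon\le10^{-4}$. Consider quadratic instances, in arbitrary finite dimension, in which $f$ is $\mu$-strongly convex and $L$-smooth.*

*(a) Let $M\ge2$ and $\kappa_{\rm up}\ge9$. There is an instance with every $F_u$ being $(\Lambda/M)$-smooth on which every zero-respecting protocol needs at least*

$$\tfrac1{600}\,M\sqrt{\kappa_{\rm up}}\,\ln(1/\epsilon)$$

*expected uploads to return an $\epsilon$-solution.*

*(b) Let $n\ge2$ and $\kappa_{\rm gr}\ge9$. Consider any randomized algorithm that adaptively queries values and gradients of the $F_{u,t}$ at arbitrary points. If it returns an $\epsilon$-solution on all instances with every $F_{u,t}$ being $(\ell/n)$-smooth, then on one of them its expected number of queries is at least*

$$\tfrac1{600}\,n\sqrt{\kappa_{\rm gr}}\,\ln(1/\epsilon).$$

The instances in (a) satisfy (2), and those in (b) satisfy (3). In these ranges, the upload bound of Theorem 1 is therefore optimal in terms of $(M,\mu,L,\Lambda,\epsilon)$. Likewise, the gradient bound is optimal in terms of $(n,\mu,L,\ell,\epsilon)$.

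Taking $L=\ell$ in (b) shows that minimizing a $\mu$-strongly convex average of $n$ individually $\ell$-smooth functions requires

$$\Omega\big(n^{3/4}\sqrt{\ell/\mu}\,\log(1/\epsilon)\big)$$

queries whenever $\ell/\mu\ge9\sqrt n$. This improves the known bound by a factor $n^{1/4}$ and matches Katyusha X, which answers the question in [11]. On our instances the relative objective gap and the relative squared distance differ by a factor of at most $\kappa_{\rm gr}$. The conclusion thus holds for either criterion when $\epsilon$ is small.

The same arguments settle the case in which only the single constant of [1] is given.

**Corollary 1.** *Suppose that $f$ is $\mu$-strongly convex and all of $f,f_i,f_{ij},f_{ij,t}$ are $L$-smooth. A variant of Algorithm 2 halves the error in $O(\sqrt\kappa)$ rounds, with $O(M(1+N^{-1/4}\sqrt\kappa))$ uploads and $O(n(1+N^{-1/4}\sqrt\kappa))$ sample gradients in expectation. For balanced systems with $M\ge2$ and $\kappa\ge9\sqrt N$, the last two bounds are optimal in the sense of Theorem 2.*

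## VI. Proof of Theorem 1

The proof combines three lemmas. The first is proved in Appendix A, and the other two in Appendix B. For fixed inputs, all random variables take finitely many values, so all expectations exist.

**Lemma 1.** *$\mathrm{STUS}(x,w,\nu)$ has mean $\nabla f(x)-\nabla f(w)$ and mean squared error at most $9\nu^2\|x-w\|^2$. In expectation, it uses at most $\min\{M,10\Lambda^2/\nu^2\}$ uploads and $20\min\{n,\ell^2/\nu^2\}$ sample gradients.*

Put $c=1/72$. For a pair $(w,g)$, let

$$\phi_{w,g}(x)=f(x)+\langle g-\nabla f(w),x\rangle.$$

This function is convex and $L$-smooth, and its gradient at $w$ is $g$. We call a randomized procedure $(w,g)\mapsto(y,G)$ an *$\eta$-step* if, for all fixed $w,g,v$,

$$\mathbb E\Big\{\phi_{w,g}(y)+\frac\eta2\|G\|^2+\frac c\eta\|y-w\|^2\Big\}\le\phi_{w,g}(v)+\mathbb E\langle G,w-v\rangle.\tag{7}$$

**Lemma 2.** *Suppose that $\mathcal P_{h-1}$ is an $\eta$-step with $\eta=\eta_{h-1}$, and run the loop of level $h$ from a fixed $w$. Let $\phi$ be $f$ plus a fixed linear function. Assume that $e_k=g_k-\nabla\phi(x_k)$ has mean zero given everything generated before $g_k$. Put $d_k=y_k-x_k$ and $\Phi_k=\sum_{j\le k}A_j\mathbb E\|d_j\|^2$. Then, for all $v$ and $k\le T_h$,*

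$$A_k\mathbb E\{\phi(y_k)-\phi(v)\}+\frac{c\,\Phi_k}{2\eta}\le\frac{\|w-v\|^2-\mathbb E\|z_k-v\|^2}{2\eta}+\frac\eta{2c}\sum_{j\le k}A_j\mathbb E\|e_j\|^2.\tag{8}$$

**Lemma 3.** *For $h=0,1,2$, the procedure $\mathcal P_h$ is an $\eta_h$-step.*

### A. Contraction in One Epoch

By (6),

$$\frac{\eta_h}{\eta_{h-1}}=\frac{(T_h+1)(T_h+2)}{36}\ge\frac{\kappa_{h-1}}{\kappa_h}.$$

Hence $\eta_2\ge1/(2\mu\kappa_2)$. Also $A_{T_3}\ge4\kappa_2$. Condition on $x^s$ and apply Lemma 2 at level 3, with $\phi=f$, $e_k=0$ and $v=x^*$. Together with strong convexity, this gives

$$\frac\mu2\mathbb E\|x^{s+1}-x^*\|^2\le\mathbb Ef(x^{s+1})-f(x^*)\le\frac{\|x^s-x^*\|^2}{2\eta_2A_{T_3}}\le\frac\mu4\|x^s-x^*\|^2.$$

Thus $\lceil\log_2(1/\epsilon)\rceil$ epochs suffice.

### B. Cost of One Epoch

Write $\asymp$ for equality up to absolute factors. For $h=1,2$, (6) gives

$$T_h\asymp\sqrt{\kappa_{h-1}/\kappa_h},\qquad\eta_h\asymp\frac1{\mu\kappa_h},\qquad T_h\nu_h^{-2}\asymp\eta_{h-1}^2T_h^4\asymp\frac1{(\mu\kappa_h)^2}.$$

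For $h=1,2,3$, an epoch contains $K_h=T_h\cdots T_3\asymp\sqrt{\kappa_{h-1}}$ rounds of level $h$. The total number of rounds is $O(\sqrt\kappa)$.

Level 3 uses $MT_3=O(M\sqrt{\kappa_{\rm up}})$ uploads. By Lemma 1, the expected number of uploads at level $h\in\{1,2\}$ is at most

$$K_h\min\{M,10\Lambda^2\nu_h^{-2}\}=O\Big(\min\Big\{M\sqrt{\kappa_{h-1}},\ \frac{\Lambda^2}{\mu^2\kappa_h^{3/2}}\Big\}\Big).\tag{9}$$

If $\kappa_{h-1}\le\kappa_{\rm up}$, the first term is at most $M\sqrt{\kappa_{\rm up}}$.

Otherwise $\kappa_{\rm up}<\kappa_{h-1}$. Since $\kappa_{\rm up}\in\{\kappa_1,\kappa_2\}$, we then have $\kappa_{\rm up}\le\kappa_h$. Since $\kappa_{\rm up}<\kappa$, (4) gives $\Lambda^2/\mu^2\le M\kappa_{\rm up}^2$. The second term in (9) is therefore at most $M\sqrt{\kappa_{\rm up}}$.

The same argument with $(n,\ell,\kappa_{\rm gr})$ in place of $(M,\Lambda,\kappa_{\rm up})$ bounds the sample gradients. ∎

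## VII. Proofs of Theorem 2 and Corollary 1

### A. The Hard Instance

We replace the path in Nesterov's construction [15] by a tree whose edges are split into $m$ matchings. Each matching has norm at most one, while their sum has norm at most $2\sqrt{m-1}$, the value found by Kesten [23] for the regular tree. This is what gives individual smoothness.

Fix $m\ge2$, $\lambda\ge9\mu$ and a depth $\bar r$. Let $\mathcal V$ consist of the words of length at most $\bar r$ over $\{1,\dots,m\}$ that do not begin with $m$ and have no two adjacent letters equal. There are $(m-1)^r$ such words of length $r$.

Whenever $\omega$ and $\omega j$ both lie in $\mathcal V$, join them by an edge of color $j$. The result is a tree rooted at the empty word, and each color is a matching. Let $B_j$ be the adjacency matrix of color $j$. Let $\chi_r\in\mathbb R^{\mathcal V}$ be the indicator of the words of length $r$, scaled to unit norm. Define

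$$q=\frac{\sqrt\lambda-\sqrt\mu}{\sqrt\lambda+\sqrt\mu},\qquad\xi_r=q^r-q^{2\bar r+2-r},\qquad\zeta=\frac{\lambda-\mu}4\,\xi_{-1}\chi_0,$$

$$H_j=\frac{\lambda+\mu}{2m}I-\frac{\lambda-\mu}{4\sqrt{m-1}}B_j,\qquad\psi_j(x)=\frac12\langle x,H_jx\rangle-\frac1m\langle\zeta,x\rangle.\tag{10}$$

For a sequence of letters $\mathbf j$, let $\mathcal R(\mathbf j)$ be the set of words in $\mathcal V$ that are subsequences of $\mathbf j$, not necessarily contiguous. An edge of color $j$ either appends $j$ to a word or deletes its last letter. Hence

$$\operatorname{supp}x\subseteq\mathcal R(\mathbf j)\quad\Longrightarrow\quad\operatorname{supp}H_jx\subseteq\mathcal R(\mathbf jj).\tag{11}$$

The vector $\zeta$ is supported on the root, which belongs to every $\mathcal R(\mathbf j)$. Finally, put

$$Q_0=\frac m{288}\sqrt{\lambda/\mu}\,\ln(1/\epsilon).$$

The next lemma is proved in Appendix C.

**Lemma 4.**

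*(i) The function $\sum_j\psi_j$ is $\mu$-strongly convex. Any sum of $p$ distinct $\psi_j$ is $\lambda\sqrt{p/m}$-smooth.*

*(ii) The minimizer of $\sum_j\psi_j$ is $x^*=\sum_{r=0}^{\bar r}\xi_r\chi_r$.*

*(iii) If $\epsilon\le10^{-4}$ and $\bar r$ is sufficiently large, then every $\mathbf j$ of length at most $Q_0$ satisfies*

$$\sum_{\omega\notin\mathcal R(\mathbf j)}(x^*_\omega)^2\ge8\epsilon\|x^*\|^2.$$

We fix such a depth for the rest of this section.

### B. Counting Uploads

Take $m=M$ and $\lambda=\mu\kappa_{\rm up}=\min\{L,\Lambda/\sqrt M\}$. Set $F_{u,t}=\psi_u/S_u$. Lemma 4(i) gives the required constants.

Let $\mathbf j$ list the users that have uploaded so far, in order. We claim that

$$\mathcal K\subseteq\mathcal R(\mathbf j),\qquad\mathcal K_u\subseteq\mathcal R(\mathbf ju)\quad\text{for all }u.$$

Words in $\mathcal V$ have no adjacent equal letters, so $\mathcal R(\mathbf juu)=\mathcal R(\mathbf ju)$. By (11), local computation therefore preserves the claim. An upload by $u'$ replaces $\mathbf j$ with $\mathbf ju'$ and leaves $\mathcal K\subseteq\mathcal R(\mathbf ju')$. Both $\mathcal R(\mathbf ju')$ and $\mathcal R(\mathbf ju)$ lie in $\mathcal R(\mathbf ju'u)$, so uploads preserve the claim too.

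By Lemma 4(iii), a run with at most $Q_0$ uploads has squared error at least $8\epsilon\|x^*\|^2$. For an $\epsilon$-solution, such runs have probability at most $1/8$. The expected number of uploads is at least $7Q_0/8$, which proves Theorem 2(a). ∎

### C. Counting Sample Gradients

To allow arbitrary queries, we replicate the tree and rotate it at random. Related conditional rotation arguments appear in [11], [24].

Take $m=n$ and $\lambda=\mu\kappa_{\rm gr}$, and identify the samples with the letters. Let $Q=\lfloor Q_0\rfloor$ and $d'=8(Q+1)|\mathcal V|$. We work in $\mathbb R^{\mathcal V\times d'}$ with the Frobenius inner product. Fix a unit vector $\mathbf e\in\mathbb R^{d'}$. For a Haar-distributed orthogonal map $\mathcal O$ of the matrix space, let sample $j$ have the loss

$$X\mapsto\frac12\langle\mathcal OX,H_j(\mathcal OX)\rangle-\frac1m\langle\zeta\mathbf e^T,\mathcal OX\rangle.$$

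Replication and rotation preserve the constants in Lemma 4(i). The minimizer is $X^*=\mathcal O^{-1}(x^*\mathbf e^T)$, and $\|X^*\|=\|x^*\|$. We follow the algorithm for at most $Q$ queries.

*1) Revealing the rotation.* We generate $\mathcal O$ gradually. At each stage it is known on a subspace $E$ with image $E'$. By invariance of Haar measure, its restriction to $E^\perp$ is conditionally a uniform isometry onto $E'^\perp$. This stays true under either of the following operations, applied to a matrix determined by the history.

- *Reveal $\mathcal OX$.* If $X\notin E$, its normalized component in $E^\perp$ is mapped to a uniform unit vector of $E'^\perp$. We generate that vector by projecting a fresh standard Gaussian matrix $\Gamma$ onto $E'^\perp$ and normalizing. The new image space is contained in $E'+\operatorname{span}\{\Gamma\}$.
- *Reveal $\mathcal O^{-1}Y$.* The new image space is $E'+\operatorname{span}\{Y\}$.

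First reveal $\mathcal O^{-1}(\zeta\mathbf e^T)$. For the $s$th query $(j_s,X_s)$, reveal $\mathcal OX_s$ and then $\mathcal O^{-1}(H_{j_s}(\mathcal OX_s))$. These data determine the value and the gradient. When the algorithm outputs $\hat X$, reveal $\mathcal O\hat X$. The process uses at most $Q+1$ independent Gaussian matrices $\Gamma_1,\dots,\Gamma_{Q+1}$, which we may draw in advance.

*2) Removing the random directions.* Let $\Pi$ be the projector in $\mathbb R^{d'}$ onto the orthogonal complement of all rows of these matrices. Rotational invariance gives

$$\mathbb E\|\mathbf e-\Pi\mathbf e\|^2=\frac{(Q+1)|\mathcal V|}{d'}=\frac18.$$

Thus $\|\Pi\mathbf e\|^2\ge1/2$ with probability at least $3/4$.

After $s$ queries, for every $Y\in E'$, the nonzero rows of $Y\Pi$ are indexed by words in $\mathcal R(j_1\cdots j_s)$. This follows by induction on the operations. It holds for $\zeta\mathbf e^T$. Adding $\Gamma_s$ preserves it because $\Gamma_s\Pi=0$. Adding $H_{j_s}(\mathcal OX_s)$ preserves it by (11), because $(H_jY)\Pi=H_j(Y\Pi)$.

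*3) Bounding the error.* Suppose that the algorithm stops within $Q$ queries and that $\|\Pi\mathbf e\|^2\ge1/2$. Since $\mathcal O\hat X\in E'$, Lemma 4(iii) gives

$$\|\hat X-X^*\|^2\ge\|(\mathcal O\hat X)\Pi-x^*(\Pi\mathbf e)^T\|^2\ge4\epsilon\|X^*\|^2.$$

By Markov's inequality, an error this large has probability at most $1/4$. The algorithm therefore stops within $Q$ queries with probability at most $1/2$. Its expected number of queries, averaged over $\mathcal O$, is at least $Q_0/2$. Some fixed $\mathcal O$ attains this bound, which proves Theorem 2(b). ∎

### D. Proof of Corollary 1

Replace STUS by the following rule. Each server wakes independently with probability $\pi=\min\{1,L^2/(N\nu^2)\}$. An awake server collects exact differences from its users and contributes $(\nabla f_i(x)-\nabla f_i(w))/(N\pi)$.

The sum is unbiased, and its mean squared error is at most

$$(\pi^{-1}-1)\frac{L^2}N\|x-w\|^2\le\nu^2\|x-w\|^2.$$

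It costs $\pi M$ uploads and $2\pi n$ sample gradients in expectation. So Lemma 1 holds for this rule with $\Lambda^2$ replaced by $ML^2/N$ and $\ell^2$ by $nL^2/N$. Section VI uses (2) and (3) only through Lemma 1. It therefore applies with $\kappa_{\rm up}=\kappa_{\rm gr}=\max\{1,\kappa/\sqrt N\}$.

For the lower bounds, use the two instances above with $\lambda=L/\sqrt N$. Each $f_i$ is $N$ times a sum of $m/N$ components. By Lemma 4(i), its smoothness constant is at most $\sqrt N\lambda=L$. The same lemma bounds the constants of $f$, $f_{ij}$ and $f_{ij,t}$ by $L$. ∎

## VIII. A Further Analysis of STUS

Corollary 1 shows that random selection is enough for the worst case over the single-constant class. The benefit of triggering appears when $\Lambda$ is small.

A *polling protocol* is a zero-respecting protocol with two further restrictions. Users access their losses only through gradient evaluations. The servers name each uploading user on the basis of earlier uploads and their own randomness, and every poll counts as an upload. This covers uniform, importance and adaptive server-side sampling.

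**Proposition 1.** *Let $\tau\ge3$ be an integer. Put $M=2\tau^5$, $L=\tau^2\mu$, $\Lambda=2\sqrt\tau L$ and $\epsilon=10^{-4}$. On every instance with these constants, Algorithm 2 finds an $\epsilon$-solution with $O(M)$ expected uploads. Any polling protocol that solves all these instances needs at least $\tau M/40=\Omega(M^{6/5})$ expected uploads on one of them.*

*Proof.* Here $\kappa_{\rm up}=\sqrt2$, so the first claim follows from Theorem 1. For the second, we assign the edges of a path to random owners, as in [11], and count stages as in [10].

Take (10) with $m=2$, $\lambda=L$ and $\bar r=3\tau$. The tree is then a path on $0,\dots,3\tau$. Split the users into two halves. The edge $\{r-1,r\}$ receives an independent uniform owner $o_r$, from the first half for odd $r$ and from the second half for even $r$. Set $F_{u,t}=F_u/S_u$, where

$$F_u(x)=\frac1M\Big(\frac{L+\mu}4\|x\|^2-\langle\zeta,x\rangle\Big)-\frac{L-\mu}4\sum_{r:\,o_r=u}x_{r-1}x_r.$$

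Then $f=\psi_1+\psi_2$. Condition (2) holds because

$$\sum_u\|\nabla^2F_u\,z\|\le L\|z\|+\frac L4\sum_{r=1}^{3\tau}\sqrt{z_{r-1}^2+z_r^2}\le L\Big(1+\frac{\sqrt{6\tau}}4\Big)\|z\|\le\Lambda\|z\|.$$

We have $e^{-3/\tau}\le q\le e^{-2/\tau}$ and $\|x^*\|^2\le1/(1-q^2)$. For $\tau\le r<2\tau$, we also have $\xi_r\ge(1-e^{-4})q^r$. These coordinates thus carry at least a fraction $e^{-6}(1-e^{-4})^3>1/500$ of $\|x^*\|^2$.

Define a counter $\rho$ that starts at zero and increases by one whenever $o_{\rho+1}$ is polled. Consecutive edges have different owners. By induction, all known coordinates lie in $\{0,\dots,\rho\}$, except that user $o_{\rho+1}$ may also know $\rho+1$. An $\epsilon$-solution therefore requires $\rho$ to reach $\tau$ with probability at least $1-500\epsilon=0.95$.

Fix $r<\tau$, the owners $o_1,\dots,o_r$ and all random seeds. While $\rho<r$, the edges beyond $r$ affect no evaluated gradient. While $\rho=r$, they affect only the gradients of $o_{r+1}$, and the first poll of that user ends the stage. So the polls of this stage follow a list that is independent of $o_{r+1}$, namely the list produced when these edges are deleted. The stage is therefore completed within $M/8$ polls with probability at most $1/4$.

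By Markov's inequality, with probability at least $1/2$, at most half of the first $\tau$ stages are completed this quickly. With probability at least $0.45$, the protocol then makes at least $\tau M/16$ polls. Averaging over the owners proves the claim. ∎

## IX. Conclusion

We gave an event-triggered method for confederated learning that improves the guarantee of [1] from quadratic to square-root dependence on the condition number. For ill-conditioned problems, its upload and sample-gradient counts are both optimal up to absolute constants. The lower bound also shows that the rate of Katyusha X is optimal under individual smoothness.

The upload lower bounds are restricted to zero-respecting protocols, and the tree instances have large dimension. The results are theoretical: the constants in (6) are conservative, and we report no experiments.

## Appendix A: Proof of Lemma 1

The case $x=w$ is trivial. Otherwise write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. A probe of user $u$ has mean $\Delta_u$ and variance

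$$\operatorname{Var}Y=(\pi^{-1}-1)\sum_t\|\nabla F_{u,t}(x)-\nabla F_{u,t}(w)\|^2.$$

Put $\alpha_u=\|\Delta_u\|/\theta$ and $\beta_u=\sqrt{\operatorname{Var}Y}/\theta$. Since $b\theta^2=\nu^2\|x-w\|^2$, conditions (2), (3) and the choice of $J_u$ give

$$\sum_u\alpha_u\le b,\qquad\sum_u\beta_u^2\le b,\qquad\sum_u2^{-J_u}\le b.\tag{12}$$

*1) Unbiasedness.* Fix a user. Imagine that all $2^{J_u}$ probes are drawn in advance, so that $U_l$ and $U_l'$ are always defined. Let $I_l$ indicate that the user is active after the test on $U_l$. We claim that, for every function $\varphi$,

$$\mathbb E\{I_l\varphi(U_l)\}=\theta^{-1}\mathbb E\{\|U_l\|\varphi(U_l)\}.\tag{13}$$

For $l=0$, this is Step 1. For the induction, let $\varrho=\|U_l+U_l'\|/(\|U_l\|+\|U_l'\|)$, with $0/0=0$. The vector $U_l'$ has the law of $U_l$ and is independent of $(I_l,U_l)$. Both $\varrho$ and $U_{l+1}$ are symmetric in $U_l,U_l'$. Apply (13) conditionally on $U_l'$, and then symmetrize:

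$$\begin{aligned}
\mathbb E\{I_{l+1}\varphi(U_{l+1})\}&=\mathbb E\{I_l\,\varrho\,\varphi(U_{l+1})\}=\theta^{-1}\mathbb E\{\|U_l\|\,\varrho\,\varphi(U_{l+1})\}\\
&=\theta^{-1}\mathbb E\Big\{\frac{\|U_l\|+\|U_l'\|}2\,\varrho\,\varphi(U_{l+1})\Big\}=\theta^{-1}\mathbb E\{\|U_{l+1}\|\varphi(U_{l+1})\}.
\end{aligned}$$

This proves (13). Now take $\varphi(z)=\theta z/\|z\|$, with $\varphi(0)=0$. The term added in Step 3 has mean $\mathbb EU_{J_u}=\mathbb E\,\mathcal C(Y)$. Hence $\mathbb E\hat\Delta_u=\mathbb EY=\Delta_u$.

*2) Survival probabilities.* The maps $\mathcal C$ and $I-\mathcal C$ are nonexpansive. So $\mathcal C(Y)$ and $Y-\mathcal C(Y)$ each have variance at most $\theta^2\beta_u^2$. Using $(t-\theta)_+\le t^2/(4\theta)$, we get

$$\|Y-\mathcal C(Y)\|=(\|Y\|-\theta)_+\le\|\Delta_u\|+\frac{\|Y-\Delta_u\|^2}{4\theta}.$$

Therefore $\|\mathbb E\,\mathcal C(Y)\|\le\theta\gamma_u$, where $\gamma_u=2\alpha_u+\beta_u^2/4$. By (12), $\sum_u\gamma_u\le9b/4$.

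Since $U_l$ averages $2^l$ independent clipped probes, (13) with $\varphi=1$ yields

$$p_{u,l}:=\mathbb P(I_l=1)=\theta^{-1}\mathbb E\|U_l\|\le\gamma_u+2^{-l/2}\beta_u.\tag{14}$$

By (12) and the Cauchy–Schwarz inequality, $\sum_up_{u,J_u}\le13b/4$.

*3) Error and uploads.* The users act independently, so

$$\operatorname{Var}\sum_u\hat\Delta_u\le2\theta^2\sum_u(\beta_u^2+p_{u,J_u})\le9b\theta^2=9\nu^2\|x-w\|^2.$$

An upload requires $I_{J_u}=1$ or $\|Y\|>\theta$. The second event has probability at most $2\alpha_u+4\beta_u^2$. This is trivial if $\alpha_u>1/2$, and it follows from Chebyshev's inequality otherwise. The expected number of uploads is thus at most $6b+13b/4\le10b$. It is also at most $M$.

*4) Sample gradients.* A probe costs $2\pi S_u$ evaluations in expectation, independently of the earlier decision to draw it. User $u$ draws $1+\sum_{l<J_u}2^lp_{u,l}$ probes on average. If $J_u\ge1$, then $2^{J_u}\le2n/(bS_u)$. By (14),

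$$\sum_uS_u\Big(1+\sum_{l<J_u}2^lp_{u,l}\Big)\le n+\frac{2n}b\sum_u\gamma_u+\frac{\sqrt{2n/b}}{\sqrt2-1}\sum_u\sqrt{S_u}\,\beta_u\le10n.$$

The last step uses $\sum_u\sqrt{S_u}\beta_u\le\sqrt{nb}$. The expected total cost is at most $20\pi n$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We have $\phi_{x_k,g_k}=\phi+\langle e_k,\cdot\rangle$. Put $v_k=(A_{k-1}y_{k-1}+a_kv)/A_k$, so that $x_k-v_k=a_k(z_{k-1}-v)/A_k$. This vector is determined before $g_k$, and hence $\mathbb E\langle e_k,x_k-v_k\rangle=0$.

Apply (7) at $v_k$, conditionally on the history including $g_k$. Taking full expectations gives

$$\mathbb E\Big\{\phi(y_k)+\frac\eta2\|G_k\|^2+\frac c\eta\|d_k\|^2\Big\}\le\mathbb E\Big\{\phi(v_k)+\frac{a_k}{A_k}\langle G_k,z_{k-1}-v\rangle-\langle e_k,d_k\rangle\Big\}.\tag{15}$$

Convexity, the update of $z_k$ and Young's inequality give, respectively,

$$A_k\phi(v_k)\le A_{k-1}\phi(y_{k-1})+a_k\phi(v),$$

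$$a_k\langle G_k,z_{k-1}-v\rangle=\frac{\|z_{k-1}-v\|^2-\|z_k-v\|^2}{2\eta}+\frac{\eta a_k^2}2\|G_k\|^2,$$

$$-\langle e_k,d_k\rangle\le\frac c{2\eta}\|d_k\|^2+\frac\eta{2c}\|e_k\|^2.$$

Multiply (15) by $A_k$ and substitute these relations. The terms in $\|G_k\|^2$ can be dropped because $a_k^2\le A_k$. Telescoping from $A_0=0$ gives (8). ∎

*Proof of Lemma 3.* Fix $w,g,v$ and write $\phi=\phi_{w,g}$. For $h=0$, smoothness and convexity give

$$\phi(w-\eta_0g)\le\phi(w)-\tfrac34\eta_0\|g\|^2\le\phi(v)+\langle g,w-v\rangle-\tfrac34\eta_0\|g\|^2.$$

This implies (7), since $1/2+c\le3/4$.

Now let $h\in\{1,2\}$, and assume the claim for $h-1$. Abbreviate $\eta=\eta_{h-1}$, $T=T_h$, $\bar A=\bar A_h$ and $\nu=\nu_h$. By Lemma 1, the error $e_k=g_k-\nabla\phi(x_k)$ is conditionally centered, and

$$\mathbb E\|e_k\|^2\le9\nu^2\,\mathbb E\|x_k-w\|^2.$$

So Lemma 2 applies. Define

$$Z=\sum_{k=1}^T\mathbb E\|z_k-w\|^2,\qquad R=Z+c\sum_{k=1}^T\Phi_k.$$

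Sum (8) over $k=1,\dots,T$. Use the convexity of $\phi$ and the identity

$$\|w-v\|^2-\|z_k-v\|^2=2\langle w-z_k,w-v\rangle-\|z_k-w\|^2.$$

For the output $(y,G)$ of $\mathcal P_h$, this gives

$$\bar A\,\mathbb E\{\phi(y)-\phi(v)-\langle G,w-v\rangle\}+\frac R{2\eta}\le\frac{9\eta T\nu^2}{2c}\sum_{k=1}^TA_k\mathbb E\|x_k-w\|^2.\tag{16}$$

We next bound the right side in terms of $R$. Unrolling the definition of $x_k$ yields

$$A_k(y_k-w)=\sum_{j\le k}a_j(z_{j-1}-w)+\sum_{j\le k}A_jd_j.$$

The same formula holds for $A_k(x_k-w)$ with the term $A_kd_k$ omitted. We have $\sum_{j\le k}a_j^2=A_k(2k+1)/6$ and $\sum_{j\le k}A_j=A_k(k+2)/3$. By the Cauchy–Schwarz inequality,

$$A_k\max\{\mathbb E\|x_k-w\|^2,\mathbb E\|y_k-w\|^2\}\le\frac{2k+1}3Z+\frac{2(k+2)}3\Phi_k.$$

Summing over $k$ and using $cT\ge2$, we obtain

$$\sum_{k=1}^TA_k\max\{\mathbb E\|x_k-w\|^2,\mathbb E\|y_k-w\|^2\}\le\frac{T(T+2)}3R\le\frac{4\bar A}TR.\tag{17}$$

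By (17) and (6), the right side of (16) is at most $1296\,\eta\nu^2\bar AR=R/(6\eta)$. Therefore

$$\mathbb E\{\phi(y)-\phi(v)-\langle G,w-v\rangle\}+\frac R{3\eta\bar A}\le0.\tag{18}$$

The definition of $G$ gives $\mathbb E\|G\|^2\le TR/(\eta\bar A)^2$. Jensen's inequality and (17) give $\mathbb E\|y-w\|^2\le4R/T$. Since $\eta_h=\eta\bar A/(3T)$ and $c=1/72$,

$$\frac{\eta_h}2\mathbb E\|G\|^2\le\frac R{6\eta\bar A},\qquad\frac c{\eta_h}\mathbb E\|y-w\|^2\le\frac R{6\eta\bar A}.$$

Substituting these into (18) proves (7) with $\eta_h$. ∎

## Appendix C: Proof of Lemma 4

*(i)* The edges of any $p\ge2$ colors form a forest of maximum degree at most $p$. Root each nontrivial component at a leaf, so that every vertex has at most $p-1$ children. For a parent $\omega$ and a child $\omega'$,

$$2|x_\omega x_{\omega'}|\le\frac{x_\omega^2}{\sqrt{p-1}}+\sqrt{p-1}\,x_{\omega'}^2.$$

Summing over the edges bounds the norm of the adjacency matrix by $2\sqrt{p-1}$. For $p=1$ the norm is at most one. In both cases it is at most $2\sqrt{(m-1)p/m}$.

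A sum of $p$ distinct matrices $H_j$ therefore has norm at most

$$\frac{\lambda+\mu}2\cdot\frac pm+\frac{\lambda-\mu}2\sqrt{\frac pm}\le\lambda\sqrt{\frac pm}.$$

For $p=m$, its smallest eigenvalue is at least $(\lambda+\mu)/2-(\lambda-\mu)/2=\mu$.

*(ii)* Let $B=\sum_jB_j$ and $\chi_{-1}=\chi_{\bar r+1}=0$. Then

$$B\chi_r=\sqrt{m-1}\,(\chi_{r-1}+\chi_{r+1}),\qquad\sum_jH_j=\frac{\lambda-\mu}4\Big((q+q^{-1})I-\frac B{\sqrt{m-1}}\Big).$$

Since $\xi_{r-1}+\xi_{r+1}=(q+q^{-1})\xi_r$ and $\xi_{\bar r+1}=0$, we get $\sum_jH_jx^*=\zeta$.

*(iii)* Let $r_0=\lfloor\frac1{12}\sqrt{\lambda/\mu}\ln(1/\epsilon)\rfloor$. The quantity inside the floor exceeds 2, so $r_0$ is at least half of it. As $m-1\ge m/2$, it follows that $Q_0\le(m-1)r_0/6$.

Since $\lambda\ge9\mu$,

$$\ln(1/q)\le\frac2{\sqrt{\lambda/\mu}-1}\le3\sqrt{\mu/\lambda}.$$

Hence $q^{2r_0}\ge\sqrt\epsilon\ge100\epsilon$.

As $\bar r\to\infty$, monotone convergence gives

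$$\frac1{\|x^*\|^2}\sum_{r=r_0}^{\bar r}\xi_r^2\ \longrightarrow\ q^{2r_0}.$$

Choose $\bar r$ so that this ratio is at least $16\epsilon$.

For $r\ge r_0$, a sequence of length $Q\le Q_0$ has at most

$$\binom Qr\le\Big(\frac{eQ}r\Big)^r\le\Big(\frac{e(m-1)}6\Big)^r\le\frac12(m-1)^r$$

subsequences of length $r$. Thus $\mathcal R(\mathbf j)$ misses at least half of the words of each length from $r_0$ to $\bar r$. The vector $x^*$ is constant on the words of a given length, so the missed squared mass is at least $8\epsilon\|x^*\|^2$. ∎
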